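# COMPLEXITY OF TROPICAL LINEAR SYSTEMS AND THE EXCESS OF EQUATIONS OVER UNKNOWNS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Las Vegas algorithm is given for tropical linear systems with $m$ equations, $n$ unknowns and coefficients in $\{0,\dots,M\}\cup\{\infty\}$. Its expected complexity is almost linear in the size of the system, up to a factor polynomial in $\log M$ and in the excess $\max\{m-n,0\}$. This improves the known bounds when the excess is small. A second algorithm treats $m$ much larger than $n$. No improvement is claimed when the excess is comparable to $n$.

**Keywords.** Tropical linear systems, assignment problem, Helly-type theorem, nonexpansive maps, tropical rank.

**Subject classification.** 68Q25, 15A80, 68W20.

## Introduction

Let $A=(a_{i,j})$ be an $(m\times n)$-matrix over $\mathbb Z_\infty=\mathbb Z\cup\{\infty\}$ whose finite entries lie between $0$ and $M$, where $n\ge2$, $M\ge1$. It defines the *tropical linear system*

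$$(0.1)\qquad \min_{1\le j\le n}\{a_{i,j}+x_j\},\quad 1\le i\le m.$$

A vector $x\in\mathbb Z_\infty^n$ *satisfies* row $i$ if the $i$-th minimum is attained at least twice; this includes the case where it equals $\infty$. A *solution* is a vector which satisfies all rows and has a finite coordinate.

The matrix is given by the list of its finite entries. Let $N$ be $m+n$ plus the number of these entries, so that $N=O(mn)$, and put

$$L:=\lceil\log_2((m+n)(M+1))\rceil,\qquad d:=\max\{m-n,0\}.$$

We call $d$ the *excess* of (0.1). Complexity means the number of bit operations of a random access machine. A *Las Vegas* algorithm uses random bits but always answers correctly.

Three kinds of complexity bounds for (0.1) are known.

- *Polynomial in $M$.* Grigoriev (2013) obtained $O(M\log M\cdot n^2m^2)$ for finite coefficients and $O(M\log(Mn)\cdot n^4m^2)$ in general. The problem is equivalent to solving mean payoff games (Akian *et al.* 2012, Grigoriev & Podolskii 2015), so the lifting procedure of Brim *et al.* (2011) applies too. Its bound is again proportional to $M$.
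- *Exponential in the excess.* One can test all $\binom md$ maximal square submatrices for tropical singularity (Butkovic & Hevery 1985, Grigoriev 2013). Davydow (2013) finds a solution within the same time.
- *Of high degree in $n$.* Mean payoff games were recently solved in quasipolynomial time (OpenAI 2026a) and then in polynomial time (OpenAI 2026b). This answers Grigoriev's question about a bound polynomial in $\log M$, $n$, $m$. Relying on work of Hajiaghayi and Mittal, Comin (2026) obtains degree $58.70$ in the number of vertices for mean payoff games, and degree $40$ for parity games with a bounded number of priorities.

In Section 1, we solve (0.1) by a Las Vegas algorithm with expected complexity

$$N^{1+o(1)}\cdot L^{O(1)}+N\cdot(d+L)^{O(1)}.$$

Thus the polynomial of high degree involves only $d$ and $L$. The complexity is $N^{1+o(1)}$ whenever $d$ and $\log M$ are $N^{o(1)}$, which is optimal up to the factor $N^{o(1)}$. To our knowledge, a bound $N^{1+o(1)}L^{O(1)}$ was not known even for $d=1$.

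The proof reduces the dimension from $n$ to $O((d+1)^2L)$. It has two new ingredients. First, all unknowns outside a prescribed set can be eliminated by $d+1$ shortest path computations. Second, by a Helly-type statement, some set of at most $4d+1$ unknowns suffices. The fixed point algorithm of OpenAI (2026b) is applied only in the reduced dimension.

In Section 2, we obtain the expected complexity $O(N\cdot n\cdot L^2)+(n+L)^{O(1)}$, which is of interest when $m$ is much larger than $n$. This is a more direct application of the sampling method of Clarkson (1995). That games fit the framework of LP-type problems was shown by Halman (2007).

In Section 3, we express the Helly-type statement as a criterion for the tropical rank to be less than $n$, and show that its bound is sharp up to a constant factor.

Both algorithms are randomized, and the unspecified exponents, inherited from the fixed point algorithm, are large. For $d$ of order $n$ we do not improve the known bounds.

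## 1. Solving tropical linear systems with a small excess

**Theorem 1.1.** *A Las Vegas algorithm finds a solution of (0.1) over $\mathbb Z_\infty$, or establishes that there is none, with expected complexity $N^{1+o(1)}L^{O(1)}+N(d+L)^{O(1)}$. If all entries of $A$ are finite, the solution found lies in $\mathbb Z^n$.*

We use two known algorithms. The first is due to OpenAI (2026b, Section 6); see Fearnley (2026) for an exposition. The form below is Lemma 4 of Lu *et al.* (2026).

**Proposition 1.2.** *Let $f:[-1,1]^s\to[-1,1]^s$ be nonexpansive in the maximum norm and given by an oracle which evaluates it at dyadic points. A dyadic point $y$ with $\|f(y)-y\|_\infty\le2^{-q}$ can be found deterministically in $(s+q)^{O(1)}$ bit operations, including writing the queries and reading the answers.*

The second solves the minimum cost flow problem with $O(N)$ arcs and $O(L)$-bit integer data with complexity $N^{1+o(1)}L^{O(1)}$ (Chen *et al.* 2022; deterministically, van den Brand *et al.* 2023). This covers shortest paths with lengths of both signs and no negative cycles.

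Delete the rows without finite entries. For $x\in\mathbb R^n$, let $T_i(x)$ be the set of columns at which the $i$-th minimum in (0.1) is attained. Column $j$ is *isolated* at $x$ if $T_i(x)=\{j\}$ for some row $i$.

The algorithm first matches as many columns as possible to distinct rows through finite entries, minimizing the sum of the entries used. Write $\mu_0(j)$ for the row matched to column $j$. By minimality, the digraph on the columns with arcs $j\to l$ of lengths $a_{\mu_0(j),l}-a_{\mu_0(j),j}$ has no negative cycle. Let $x^0_j$ be the least length of a possibly empty path starting at $j$. Then $j\in T_{\mu_0(j)}(x^0)$ for every matched column $j$. Computing $\mu_0$ and $x^0$ accounts for the first term in Theorem 1.1.

The next lemma is a form of the tropical Cramer rule (cf. Richter-Gebert *et al.* 2005).

**Lemma 1.3.** *If some column $j_0$ is unmatched, then a solution of (0.1) can be found with one run of Dijkstra's algorithm.*

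*Proof (of Lemma 1.3).* Let $C$ be the set of columns reachable from $j_0$ by alternating paths. Since there is no augmenting path, every row with a finite entry in $C$ equals $\mu_0(j)$ for some $j\in C\setminus\{j_0\}$. For such $j$ and $l\in C\setminus\{j\}$, give the arc $j\to l$ the length

$$a_{\mu_0(j),l}+x^0_l-a_{\mu_0(j),j}-x^0_j\ge0.$$

The distance $\delta_j$ from $j$ to $j_0$ is finite by the definition of $C$. Put $z:=x^0+\delta$ on $C$ and $z:=\infty$ elsewhere. The shortest path equations read

$$a_{\mu_0(j),j}+z_j=\min_{l\ne j}\{a_{\mu_0(j),l}+z_l\},\qquad j\in C\setminus\{j_0\}.$$

So $z$ satisfies these rows. In the remaining rows all terms equal $\infty$. □

For the rest of the section all columns are matched, so $m=n+d$. Call $x\in\mathbb R^n$ *matched* if there is an injective map $\mu$ from the columns to the rows with $j\in T_{\mu(j)}(x)$ for all $j$. We call $\mu$ a *matching of $x$*. In particular, $x^0$ is matched.

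For $p,x\in\mathbb R^n$ we have

$$(1.4)\qquad j\in T_i(p),\ \ l\in T_i(x)\quad\Longrightarrow\quad p_l-x_l\ge p_j-x_j,$$

and the inequality is strict if $l\notin T_i(p)$. To see this, add $a_{i,j}+p_j\le a_{i,l}+p_l$ and $a_{i,l}+x_l\le a_{i,j}+x_j$.

For a square matrix, the matched vectors are the optimal dual solutions of the assignment problem, which form a lattice (Shapley & Shubik 1971). We need to treat all square submatrices at once. A variant of the Hungarian method does this.

**Lemma 1.5.** *For every $y\in\mathbb R^n$ there is a greatest matched vector $\pi(y)\le y$. Every column $j$ isolated at $\pi(y)$ satisfies $\pi(y)_j=y_j$. Given $x^0$ and $\mu_0$, one can compute $\pi(y)$ and a matching of it with $O((d+1)NL)$ additions and comparisons.*

*Proof (of Lemma 1.5).* We maintain a vector $x\le y$ and call column $j$ *full* if $x_j=y_j$. Some rows $i$ are *placed* in a column $\varphi(i)\in T_i(x)$. Every column holds at least one row, and only full columns may hold more than one. Initially $x$ is $x^0$ shifted by the constant $\min_j\{y_j-x^0_j\}$, and row $\mu_0(j)$ is placed in column $j$. We use two operations.

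*Raising.* For each placed row $i$ and each finite $a_{i,l}$ with $l\neq\varphi(i)$, draw an arc $\varphi(i)\to l$ of length

$$a_{i,l}+x_l-a_{i,\varphi(i)}-x_{\varphi(i)}\ge0.$$

From each column $j$ draw an arc of length $y_j-x_j\ge0$ to a new sink. Find the distances $\delta_j$ to the sink by Dijkstra's algorithm, and replace $x$ by $x+\delta$. By the triangle inequality all arc lengths remain nonnegative, and full columns remain full. Hence the invariants are preserved. The arcs of the shortest path tree now have length zero. So from every column a path of zero length leads to a full column.

*Placing* a new row $i$, immediately after raising. Choose $j_0\in T_i(x)$ and a simple path $j_0\to\dots\to j_t$ of zero length ending in a full column. Place $i$ in $j_0$, and for each $u\ge1$ move the row which defines the arc $j_{u-1}\to j_u$ to column $j_u$. Only the number of rows in $j_t$ changes, and it increases. So the invariants are preserved.

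Raise once, and then place the $d$ remaining rows, raising after each. This takes the stated number of operations. The final vector $x$ is matched, since we may choose one row from each column.

Let $p\le y$ have a matching $\nu$, and suppose that $\max_j\{p_j-x_j\}>0$. Let $V$ be the set where this maximum is attained. No column of $V$ is full, so exactly $|V|$ rows are placed in $V$. By (1.4), each row $i\in\nu(V)$ has $T_i(x)\subset V$. Hence the rows placed in $V$ are precisely those of $\nu(V)$, and no arc of zero length leaves $V$. This is impossible, because a full column is reachable from $V$ along such arcs. Therefore $p\le x$, and $\pi(y)=x$.

Finally, suppose that $T_i(x)=\{j\}$ and $j$ is not full. Then $i$ is the only row placed in $j$. No arc of zero length leaves $j$, which is again impossible. □

By its definition, $\pi$ is monotone and commutes with adding a constant to all coordinates. Hence it is nonexpansive in the maximum norm.

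As in Akian *et al.* (2012), put

$$g_j(x):=\max_{i:\ a_{i,j}<\infty}\Big(\min_{l\ne j}\{a_{i,l}+x_l\}-a_{i,j}\Big),\qquad x\in\mathbb R^n.$$

Column $j$ is isolated at $x$ exactly when $g_j(x)>x_j$. Each $g_j$ is either nonexpansive or an infinite constant.

Infinite coordinates of solutions will come from gaps between coordinates, as in Lemma 2.2 of Grigoriev (2013). A nonempty set $W$ of columns is a *lower part* of $x$ if $x_l\ge x_j+M+1$ for all $j\in W$, $l\notin W$. In a row with a finite entry in $W$, every term outside $W$ exceeds the minimum by at least $1$.

For any $c\ge\min_jx_j$ there is a lower part $W$ with

$$(1.6)\qquad \{j: x_j\le c\}\ \subset\ W\ \subset\ \{j: x_j\le c+(n-1)(M+1)\}.$$

To obtain it, start with the set on the left and add columns in increasing order of $x_j$ until a gap of at least $M+1$ occurs or the columns run out.

**Lemma 1.7.** *Let $W$ be a lower part of a vector $x\in\mathbb R^n$, not necessarily matched. Suppose that $g_j(x)<x_j+\frac1{n+1}$ for all $j\in W$. Then, by sorting the fractional parts of the $x_j$, one can find $\theta\in[\frac1{2n+2},1)$ such that the vector*

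$$z_j:=\lceil x_j-\theta\rceil\quad(j\in W),\qquad z_j:=\infty\quad(j\notin W)$$

*is a solution of (0.1).*

*Proof (of Lemma 1.7).* The fractional parts cut $[0,1]$ into at most $n+1$ intervals. Let $\theta$ be the midpoint of a longest one. Suppose that $u\le v$ are congruent modulo $1$ to coordinates of $x$ and that $\lceil u-\theta\rceil<\lceil v-\theta\rceil$. Then $[u,v]$ contains an integer translate of the chosen interval, so $v-u\ge\frac1{n+1}$.

Let row $i$ have a finite entry in $W$, and take $j\in T_i(x)\subset W$. By the assumption on $g_j$ there is $l\ne j$ with

$$a_{i,j}+x_j\le a_{i,l}+x_l<a_{i,j}+x_j+\tfrac1{n+1}.$$

Necessarily $l\in W$. These two terms become equal after rounding. They remain minimal because rounding is monotone. In the other rows all terms equal $\infty$. □

Let $\Omega$ be the least power of $2$ with $\Omega\ge2n(M+1)$. Let $\varepsilon$ be the greatest power of $2$ with $\varepsilon\le\frac1{2n+2}$. Write $[t]:=\min\{\Omega,\max\{0,t\}\}$. After rescaling, Proposition 1.2 with $q=\log_2(\Omega/\varepsilon)=O(L)$ finds a point with $\|f(y)-y\|_\infty\le\varepsilon/2$ for a nonexpansive map $f$ of $[0,\Omega]^s$ to itself.

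We can now eliminate the unknowns outside a prescribed set.

**Lemma 1.8.** *Given a nonempty set $J$ of columns, one can find, with complexity $N(|J|+d+L)^{O(1)}$, one of the following:*

- *a solution of (0.1);*
- *a matched vector $x$ and a matching $\mu$ of it such that $T_{\mu(j)}(x)=\{j\}$ for all $j\in J$.*

*Proof (of Lemma 1.8).* Extend $y\in[0,\Omega]^J$ to $\hat y\in\mathbb R^n$ by the value $\Omega$ outside $J$, and set

$$f_j(y):=\big[\,g_j(\pi(\hat y))-\varepsilon\,\big],\qquad j\in J.$$

This is a nonexpansive map of $[0,\Omega]^J$ to itself. By Lemma 1.5 it is evaluated exactly with $O((d+1)NL)$ additions and comparisons. So within the stated complexity we find $y$ with $\|f(y)-y\|_\infty\le\varepsilon/2$. Put $x:=\pi(\hat y)$.

Suppose first that $f_j(y)>0$ for all $j\in J$. Then

$$g_j(x)\ge f_j(y)+\varepsilon>y_j\ge x_j,\qquad j\in J,$$

so every column of $J$ is isolated at $x$. In a matching of $x$, replace the row of each $j\in J$ by a row isolating $j$. No other column can be matched to such a row. This gives the second outcome.

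Otherwise $f_{j_0}(y)=0$ for some $j_0\in J$, whence $x_{j_0}\le y_{j_0}\le1$. Take a lower part $W$ of $x$ from (1.6) with $c=1$. Then $x_j\le\Omega-1$ on $W$. If $j\in W$ is not isolated, then $g_j(x)\le x_j$. If it is isolated, Lemma 1.5 gives $\hat y_j=x_j<\Omega$, so $j\in J$ and $y_j=x_j$. In that case $f_j(y)<\Omega$, and therefore

$$g_j(x)\le f_j(y)+\varepsilon\le x_j+\tfrac32\varepsilon<x_j+\tfrac1{n+1}.$$

Lemma 1.7 yields a solution. □

The next lemma is the Helly-type statement. It shows that for a solvable system some small set $J$ excludes the second outcome.

**Lemma 1.9.** *If (0.1) has a solution, then there is a nonempty set $K$ of at most $\max\{1,4d\}$ columns such that at no matched vector are all columns of $K$ isolated.*

*Proof (of Lemma 1.9).* We first pass from a solution to a matched vector. Take a solution $z$ with least coordinate $0$. Put $y_j:=\min\{z_j,\Omega\}$ and $x:=\pi(y)$. If row $i$ isolates $j$ at $x$, then $x_j=y_j$ by Lemma 1.5. If in addition $y_j=z_j$, then $z$ violates row $i$, because $x\le z$. Hence every column isolated at $x$ has $x_j=\Omega$.

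Take a lower part $W$ of $x$ from (1.6) with $c=0$. It contains no isolated column. Let $R$ be the set of rows with a finite entry in $W$. Then

$$T_i(x)\subset W,\qquad |T_i(x)|\ge2\qquad(i\in R).$$

Let $\mu$ be a matching of $x$. It maps $W$ into $R$ and the other columns outside $R$. Thus $E:=R\setminus\mu(W)$ consists of rows unused by $\mu$, and $|E|\le d$.

Consider the digraph on $W$ with arcs $j\to l$ for $l\in T_{\mu(j)}(x)\setminus\{j\}$. Every vertex has an outgoing arc, so a cycle is reachable from every vertex. For each $i\in E$ put into $K$ two distinct columns of $T_i(x)$. For each of these columns add to $K$ one vertex of a cycle reachable from it. If $E$ is empty, let $K$ consist of one vertex of a cycle. Then $|K|\le\max\{1,4d\}$, and

$$(1.10)\qquad\text{from each vertex of $K$, a walk with at least one arc leads to $K$.}$$

Suppose that all columns of $K$ are isolated at a vector $p$ with a matching $\nu$. Choose $k\in K$ maximizing $p_k-x_k$, and put

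$$V:=\{j\in W:\ p_j-x_j>p_k-x_k\}.$$

This set is disjoint from $K$.

We claim that no arc leaves $V$. A row $i\in\nu(V)$ lies in $R$, and $T_i(x)\subset V$ by (1.4). It is not in $E$, since $T_i(x)$ avoids $K$. So $i=\mu(j)$ for some $j\in T_i(x)\subset V$. Thus $\nu(V)\subset\mu(V)$, and these sets coincide because both have $|V|$ elements. Consequently $T_{\mu(j)}(x)\subset V$ for every $j\in V$, as claimed.

Now let $r$ be a row with $T_r(p)=\{k\}$. It lies in $R$ and not in $\nu(V)=\mu(V)$. The strict form of (1.4) gives

$$T_r(x)\subset V\cup\{k\}.$$

Hence $T_r(x)$ contains at most one column of $K$, so $r\notin E$. Therefore $r=\mu(j)$ for some $j\in T_r(x)\setminus V$, that is, $r=\mu(k)$. It follows that all arcs from $k$ enter $V$. Since no arc leaves $V$ and $V\cap K=\emptyset$, this contradicts (1.10). □

The algorithm does not know $K$ and will rely on sampling. For this, the information given by the second outcome of Lemma 1.8 has to range over a small family.

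Call a set $B$ of $n$ rows a *basis* if the columns can be assigned bijectively to $B$ through finite entries. An assignment is *optimal* if the sum of its entries is least. Let $D(B)$ be the set of columns which receive different rows in two optimal assignments to $B$. There are at most $\binom md\le2^{dL}$ sets $D(B)$. The first part of the next lemma is the singularity test of Butkovic & Hevery (1985).

**Lemma 1.11.** *Let $\mu$ be a matching of $x$, and let $B$ be its image. Let $G$ be the digraph on the columns with arcs $j\to l$ for $l\in T_{\mu(j)}(x)\setminus\{j\}$. Then:*

*i) $D(B)$ is the set of vertices lying on cycles of $G$;*

*ii) there is a matched vector at which all columns outside $D(B)$ are isolated.*

*Proof (of Lemma 1.11).* Every assignment $\nu$ to $B$ satisfies

$$\sum_j(a_{\nu(j),j}+x_j)\ge\sum_{i\in B}\min_l\{a_{i,l}+x_l\},$$

with equality exactly when $\nu$ is a matching of $x$. So the optimal assignments are the matchings of $x$ with image $B$. These are obtained from $\mu$ by shifting rows along disjoint cycles of $G$. This proves i).

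For ii), let $r_j$ be the number of vertices reachable from $j$, including $j$. Along an arc $j\to l$ we have $r_l\le r_j$, strictly if $j$ lies on no cycle. Put $p_j:=x_j-\eta r_j$, where $\eta>0$ is so small that no non-minimal term of a row becomes minimal. Then $j\in T_{\mu(j)}(p)$ for all $j$, and $T_{\mu(j)}(p)=\{j\}$ for $j\notin D(B)$. □

The last tool is the reweighting scheme of Clarkson (1995), in the form used for hitting sets by Brönnimann & Goodrich (1995). Let $\mathcal D$ be a family of at most $2^h$ subsets of a set $U$, where $|U|\ge2$, and let $\kappa\ge1$ and $h\ge0$ be integers. Each element of $U$ starts with weight $w=1$.

In a *round* we draw $2\kappa(h+1)$ elements independently, with probabilities proportional to their weights. A subroutine then either stops the computation or returns a set $D\in\mathcal D$ disjoint from the sample. If $w(D)\le w(U)/(2\kappa)$, the round is *successful* and the weights in $D$ are doubled.

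**Lemma 1.12.** *Whatever happened earlier, a round stops the computation or is successful with probability at least $1/2$. After $t:=\lceil6\kappa\ln|U|\rceil$ successful rounds, no set of at most $\kappa$ elements meets all the sets returned in these rounds. Until then the weights are $O(|U|^4)$.*

*Proof (of Lemma 1.12).* The sample misses a given set of weight greater than $w(U)/(2\kappa)$ with probability at most $e^{-(h+1)}$. It misses some such member of $\mathcal D$ with probability at most $2^he^{-(h+1)}<1/2$.

After $t$ successful rounds, $w(U)\le|U|e^{t/(2\kappa)}=O(|U|^4)$. If at most $\kappa$ elements met all the returned sets, one of them would have weight at least $2^{t/\kappa}$. This would give $t(\ln2-\frac12)\le\kappa\ln|U|$, which is false since $\ln2-\frac12>\frac16$. □

*Proof (of Theorem 1.1).* Compute $\mu_0$ and $x^0$. If a column is unmatched, apply Lemma 1.3. Otherwise run the reweighting scheme on the set of columns, with

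$$\mathcal D:=\{D(B): B\text{ is a basis}\},\qquad h:=dL,\qquad\kappa:=4d+1.$$

In each round apply Lemma 1.8 to the set $J$ of sampled columns. If it gives a solution, stop and output it. If it gives $x$ and $\mu$, let $B$ be the image of $\mu$ and return $D(B)$. By Lemma 1.11 i), this set is computed from the strong components of $G$. It avoids $J$, because the vertices of $J$ have no outgoing arcs. After $t=\lceil6\kappa\ln n\rceil$ successful rounds, report that there is no solution.

To justify the last step, suppose that (0.1) is solvable, and take $K$ from Lemma 1.9. By Lemma 1.11 ii), $K$ meets every returned set $D(B)$. Since $|K|\le\kappa$, Lemma 1.12 shows that $t$ successful rounds cannot occur. Thus the answer is always correct.

If all entries of $A$ are finite, shift the solution so that its least coordinate is $0$, and replace every coordinate greater than $M$ by $M+1$. Each row minimum is at most $M$, so the minimal terms do not change. This gives a solution in $\mathbb Z^n$.

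It remains to bound the complexity. The expected number of rounds is at most $2t=O((d+1)L)$. In each round

$$|J|\le2(4d+1)(dL+1),$$

so by Lemma 1.8 the round costs $N(d+L)^{O(1)}$. Sampling and updating the $O(L)$-bit weights fit within the same expected bound. Adding the cost of $\mu_0$ and $x^0$ proves the theorem. □

**Remark 1.13.** The reduction works with any fixed point algorithm. Suppose that one makes $s^\gamma q^{O(1)}$ queries with coordinates of $q^{O(1)}$ bits, and $s^\gamma q^{O(1)}$ other bit operations. Then the second term of Theorem 1.1 becomes $N(d+1)^{2\gamma+2}L^{O(1)}$. Applying the same algorithm to all $n$ unknowns, as in Lemma 2.2 below, costs $Nn^\gamma L^{O(1)}$.

## 2. Solving tropical linear systems with many equations

Here no matching is assumed. We may suppose that $m\ge2$, repeating a row if necessary.

**Theorem 2.1.** *A Las Vegas algorithm finds the least nonnegative solution of (0.1) over $\mathbb Z_\infty$, or establishes that there is no solution, with expected complexity $O(NnL^2)+(n+L)^{O(1)}$.*

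For a set $I$ of rows, consider the nonnegative vectors in $\mathbb Z_\infty^n$ which satisfy these rows, including $(\infty,\dots,\infty)$. They are closed under coordinatewise minimum, so there is a least one, $Z(I)$. Write $Z$ when $I$ consists of all rows. Then $Z(I)\le Z$, and (0.1) is solvable exactly when $Z$ has a finite coordinate.

The finite coordinates of $Z(I)$ are at most $(n-1)(M+1)$. Indeed, the least of them is $0$. If two consecutive finite values differed by more than $M+1$, subtracting $1$ from all coordinates above this gap would keep every row of $I$ satisfied.

**Lemma 2.2.** *The vector $Z(I)$ can be computed with complexity $(|I|+n+L)^{O(1)}$.*

*Proof (of Lemma 2.2).* Define $g_j$ using only the rows of $I$, an empty maximum being $-\infty$. For the map $f_j(y):=[g_j(y)-\varepsilon]$ on $[0,\Omega]^n$, find $y$ with $\|f(y)-y\|_\infty\le\varepsilon/2$.

We have $y\le Z(I)+\varepsilon/2$. Otherwise take $j$ maximizing $y_j-Z(I)_j$. Then $y_j>\varepsilon/2$, so $f_j(y)>0$ and $g_j(y)>y_j$. Thus some row of $I$ isolates $j$ at $y$. By the choice of $j$, the vector $Z(I)$ violates this row, a contradiction.

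Put $c:=(n-1)(M+1)+1$. It follows that $Z(I)_j=\infty$ whenever $y_j>c$. If $y_j>c$ for all $j$, we are done. Otherwise take a lower part $W$ of $y$ from (1.6). On $W$ we have $y_j\le\Omega-1$, hence $f_j(y)<\Omega$ and $g_j(y)\le y_j+\frac32\varepsilon$.

Lemma 1.7, whose proof uses no matching, gives a solution $z$ of the rows of $I$. Since $\varepsilon/2\le\theta<1$, we have $0\le z\le Z(I)$. So $z=Z(I)$. □

The next lemma is a variant of the tropical Helly theorem (cf. Gaubert & Meunier 2010).

**Lemma 2.3.** *There is a set $K$ of at most $n$ rows with $Z(K)=Z$.*

*Proof (of Lemma 2.3).* Let $K$ be minimal under inclusion with $Z(K)=Z$. For $i\in K$, the vector $x^i:=Z(K\setminus\{i\})$ satisfies $x^i\le Z$ and $x^i\ne Z$. Hence it violates row $i$, whose minimum is finite and is attained at a single column $j(i)$.

Suppose that $j(i)=j(i')=j$ for distinct $i,i'\in K$, and that $x^i_j\ge x^{i'}_j$. Add a nonnegative constant to $x^{i'}$ to obtain $x'$ with $x'_j=x^i_j$, and put $v:=\min\{x^i,x'\}$.

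The vector $x'$ satisfies row $i$, and its minimum in this row is at most $a_{i,j}+x^i_j$, which is the minimum for $x^i$. So $v$ satisfies row $i$. Symmetrically it satisfies row $i'$. It satisfies the other rows of $K$ because both $x^i$ and $x'$ do. Thus $Z\le v\le x^i$, a contradiction. The map $i\mapsto j(i)$ is therefore injective. □

*Proof (of Theorem 2.1).* Run the reweighting scheme on the set of rows, with $\kappa:=n$ and $h:=nL$. Let $\mathcal D$ consist of the sets of rows violated by vectors with coordinates in $\{0,\dots,(n-1)(M+1),\infty\}$. There are at most $2^h$ such vectors.

For the sample $I$, compute $Z(I)$ and the set $D$ of rows which it violates. If $D$ is empty, then $Z(I)=Z$, and we stop. Otherwise return $D$. This set avoids $I$. It meets the set $K$ of Lemma 2.3, since otherwise $Z(I)\ge Z(K)=Z$.

By Lemma 1.12, the computation stops after $O(nL)$ rounds in expectation. A round takes $O(N)$ additions and comparisons of $O(L)$-bit numbers, and an expected $(n+L)^{O(1)}$ further bit operations for sampling and for Lemma 2.2. □

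## 3. Tropical rank via a small set of columns

A square matrix is *tropically non-singular* if it has exactly one assignment of least sum, this sum being finite. The *tropical rank* of $A$ is the largest size of a non-singular submatrix.

System (0.1) is solvable exactly when the tropical rank of $A$ is less than $n$, and also exactly when its Kapranov rank is less than $n$ (Izhakian & Rowen 2009; Grigoriev 2013, Corollary 4.1). So Theorems 1.1 and 2.1 also bound the complexity of testing whether either rank equals $n$. Lemma 1.9 adds that the singularity of all maximal submatrices is visible in a few fixed columns.

**Corollary 3.1.** *Suppose that $m=n+d$ and that $A$ has a basis. The following are equivalent:*

*i) the tropical rank of $A$ is less than $n$;*

*ii) there is a set $K$ of at most $\max\{1,4d\}$ columns such that every basis has two optimal assignments which differ in a column of $K$.*

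*Proof.* Under ii), every $(n\times n)$-submatrix is singular, which is i).

Under i), the system is solvable; take $K$ from Lemma 1.9. An optimal assignment to any basis $B$ is a matching of some vector, constructed in the same way as $x^0$. By Lemma 1.11 ii), $K$ meets $D(B)$. □

**Remark 3.2.** The bound in ii) cannot be lowered below $d+1$. Take columns $u_t,v_t$ for $0\le t\le d$. For each $t$ take two equal rows with zeros at $u_t,v_t$. For each $t\ge1$ take one more row with zeros at $u_{t-1},u_t$. Let all other entries be $\infty$. The excess is $d$, and the zero vector is a solution.

Fix $t$ and delete one of the two equal rows for every other index. In the resulting basis $B_t$, the two equal rows must take $u_t,v_t$, and the rest of the assignment is forced. Thus $D(B_t)=\{u_t,v_t\}$, and these $d+1$ sets are disjoint.

**Remark 3.3.** Systems with excess $d$ and arbitrarily many unknowns include all systems with $d$ unknowns and $2d$ equations. Indeed, one may repeatedly adjoin a row and a column whose only finite entry is their common one. This changes neither the excess nor solvability. So the dependence on $d$ in Theorem 1.1 has to account for the general problem of that size, for which our method gives no gain.
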